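\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bbe}{\bm{\beta}}

\title{Sharp Limits on the Existence of Proximal Stationary Points\\ for Ramp Loss SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P-stationarity is an optimality condition for the ramp loss support vector machine
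($L_r$-SVM). It becomes stronger as the product $\gamma C$ of the proximal parameter and the
penalty grows. Constant classifiers can always satisfy it, and we determine how far
$\gamma C$ can be raised before they may be the only ones that do. Let $d$ be the smallest
distance between the two convex hulls of a linearly separable subsample. For every value of
$Cd^2$ we find the best bound on $\gamma C$ that is independent of the dimension and the sample
size. When $Cd^2\ge4$, it equals $2$ for arbitrary data and $8$ for data in general position.
We also find the best such bound under which all global minimizers are P-stationary, and
we give a five-point counterexample to a previously stated spectral bound. Finally, when $Cd^2\ge4$,
a nonconstant P-stationary point can be computed in polynomial time for $\gamma C\le2$, and for
every fixed $\gamma C<8$ in general position. For arbitrary data, deciding whether one exists is
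NP-hard for every fixed $\gamma C>2$.

\medskip
\noindent\textbf{Keywords} Ramp loss SVM $\cdot$ P-stationary point $\cdot$ proximal parameter
$\cdot$ general position $\cdot$ lower bound
\end{abstract}

\section{Introduction}

A support vector machine (SVM) \cite{CV} learns a classifier
$h(\bx)=\langle\bw,\bx\rangle+b$ from samples $(\bx_i,y_i)\in\R^n\times\{-1,1\}$,
$i\in\N_m:=\{1,\dots,m\}$. To limit the influence of outliers, its hinge loss
$t_+:=\max\{t,0\}$ is often replaced by the ramp loss $\ell_r(t):=\min\{t_+,1\}$
\cite{STZW,CSWB,WL,Br}. The resulting model, $L_r$-SVM, is
\begin{equation}\label{svm}
\min_{\bw\in\R^n,\,b\in\R}\ f_r(\bw;b):=\frac12\|\bw\|^2+C\sum_{i=1}^m\ell_r(u_i),
\qquad u_i:=1-y_ih(\bx_i),
\end{equation}
with $C>0$. We call $u_i$ the residual of sample $i$. In matrix form
$\bu=\mathbf 1-A\bw-b\by$, where $A$ has rows $y_i\bx_i^\top$.

Wang, Shao and Xiu \cite{WSX} computed the proximal operator of $\ell_r$ and used it to define
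P-stationary points of \eqref{svm}, with a proximal parameter $\gamma>0$. Such points are local
minimizers. For $\gamma C\ge2$ their support vectors lie on the hyperplanes $h=\pm1$, as in the
hard margin SVM. The supply of such points rests on \cite[Theorem 1]{WSX}. It states that, if
$B:=[A\ \by]$ has full column rank, every global minimizer is P-stationary for
$0<\gamma<1/\lambda_H$, where $\lambda_H$ is an eigenvalue determined by $B$ alone. The parameter
matters in computation as well. For the closely related $0/1$ loss, the limit points of the
alternating direction method of multipliers (ADMM) in \cite{WSZZX} are P-stationary with a value of $\gamma$
that the user fixes beforehand.

Later work has gone in two directions. The first lets $\gamma$ depend on the solution. Lin, Yao
and Liu \cite{LYL} showed that each local minimizer of the kernel $0/1$ loss SVM is
P-stationary for a value of $\gamma$ computed from its own residuals and multipliers, and Li and
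Song \cite{LS} obtained a threshold of the same kind for quadratic surfaces. The second studies
local minimizers directly. Tian and So \cite{TS} compute d-stationary points of the ramp loss
model. Zhang, Xiu and Qi \cite{ZXQ} identify the local minimizers for the $0/1$ loss with hard
margin solutions on subsamples, and show that they are local minimizers for a ramp loss with
suitable parameters.

These results leave open how large a $\gamma$ may be prescribed. The trivial
points with $\bw=\bz$ and $|b|$ large are always P-stationary, so we ask when a
\emph{nontrivial} one, with $\bw\ne\bz$, must exist. Let $d$ be the smallest distance between the
two convex hulls of a separable subsample, and put
\[
\theta:=\gamma C,\qquad c:=Cd^2 .
\]
Both numbers are unchanged by a change of units. Our results are the following.

(i) We determine the largest $\theta$ for which each statement in Table \ref{tab} holds for all data
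with a given $c$, in all dimensions and for all sample sizes. The entry $8$ is attained in dimensions
one and two. If general position is dropped, it falls to $2$ even for nine distinct points in the
plane.

(ii) The first row of the table replaces \cite[Theorem 1]{WSX}, which is false as stated.
We give five points with $B$ of full column rank whose unique global minimizer is not P-stationary
for any $\gamma$.

(iii) For every $\theta>2$ and every $n$, there are data in general position that can be classified with one
error, while every P-stationary point makes at least $(m-1)/(n+1)$ errors.

(iv) For $c\ge4$, a nontrivial P-stationary point can be computed in polynomial time if
$\theta\le2$, and also for fixed $\theta<8$ in general position. For arbitrary data, deciding existence is NP-hard for each fixed
$\theta>2$. In this range of $c$, this addresses the algorithmic question at the end of
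\cite{WSX}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
 & $c\le1$ & $1\le c\le2$ & $2\le c\le4$ & $c\ge4$\\ \hline
All global minimizers are P-stationary & $0$ & $2-2\sqrt{c(2-c)}$ & $2$ & $2$\\
A nontrivial point exists, arbitrary data & $0$ & $2(c-1)$ & $2$ & $2$\\
A nontrivial point exists, general position & $0$ & $2(c-1)$ & $c^2/2$ & $8$
\end{tabular}
\caption{The largest $\theta=\gamma C$ that can be guaranteed. An entry $0$ means that no positive
value can be.}\label{tab}
\end{table}

On noisy data $d$ can be very small, so the positive results concern large penalties. The examples
that rule out nontrivial points above $2$ and $8$, and those in (iii), work for every $C$.

Section 2 rewrites P-stationarity and develops the geometry of separable subsets. Section 3 treats
existence, Section 4 training errors and global minimizers, and Section 5 computation. Section 6
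concludes.

\section{P-stationarity and separable subsets}

In this section we collect the tools for the later proofs. We assume throughout that both labels
occur and that the $\bx_i$ are not all equal.

\subsection{Componentwise form of P-stationarity}

Let $\operatorname{prox}_{\theta\ell_r}(s):=\arg\min_v\{\theta\ell_r(v)+\frac12(v-s)^2\}$. We write
$\bal$ for the negative of the multiplier used in \cite{WSX}.

\begin{definition}[P-stationary point \cite{WSX}]
A point $(\bw;b)$ is P-stationary with parameter $\gamma>0$ if there is $\bal\in\R^m$ such that
\begin{equation}\label{lin}
\bw=A^\top\bal,\qquad \langle\by,\bal\rangle=0,
\end{equation}
and $u_i\in\operatorname{prox}_{\theta\ell_r}(u_i+\gamma\alpha_i)$ for all $i$, where
$\theta=\gamma C$. We also say that it is P-stationary \emph{at level} $\theta$. It is
\emph{nontrivial} if $\bw\ne\bz$. The $\bx_i$ with $\alpha_i\neq0$ are its \emph{support vectors}.
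\end{definition}

For $\theta\ge2$ we always write $\rho:=\sqrt{2\theta}$.

\begin{proposition}[Componentwise conditions]\label{p:comp}
For $0<\theta\le2$, the inclusion $u\in\operatorname{prox}_{\theta\ell_r}(u+\gamma\alpha)$ holds
if and only if one of the following does:
\begin{equation}\label{small}
\begin{array}{ll}
u\le0,\ \alpha=0;\qquad & u=0,\ 0\le\alpha\le C;\\[2pt]
0\le u\le1-\theta/2,\ \alpha=C;\qquad & u\ge1+\theta/2,\ \alpha=0.
\end{array}
\end{equation}
For $\theta\ge2$, it holds if and only if one of the following does:
\begin{equation}\label{large}
u\le0,\ \alpha=0;\qquad u=0,\ 0\le\alpha\le 2C/\rho;\qquad u\ge\rho,\ \alpha=0.
\end{equation}
\end{proposition}

\begin{proof}
By \cite[Propositions 1 and 2]{WSX}, the elements of $\operatorname{prox}_{\theta\ell_r}(s)$ are
as follows. For $\theta<2$ they are $s$ if $s\le0$ or $s\ge1+\theta/2$, $0$ if $0\le s\le\theta$,
and $s-\theta$ if $\theta\le s\le1+\theta/2$. For $\theta\ge2$ they are $s$ if $s\le0$ or
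$s\ge\rho$, and $0$ if $0\le s\le\rho$. Substitute $s=u+\gamma\alpha$ and use $\theta/\gamma=C$ and
$\rho/\gamma=2C/\rho$. At $\theta=2$ the two lists describe the same set.
\end{proof}

The admissible pairs $(u,\alpha)$ form a closed set that shrinks as $\theta$ grows. Hence
P-stationarity at one level implies P-stationarity at all lower levels. We put
\[
\Lambda:=\sum_{y_i=1}\alpha_i=\sum_{y_i=-1}\alpha_i .
\]
A nontrivial point has $\Lambda>0$, and so it has support vectors of both labels. For
$\theta\ge2$, conditions \eqref{lin} and \eqref{large} contain the optimality conditions of the hard
margin SVM on $I:=\{i:u_i\le0\}$. Thus $\|\bw\|$ is minimal among classifiers with nonpositive
residuals on $I$.

For $s>0$, the substitution
$(\bx_i,C,\gamma,\bw,\bal)\mapsto(s\bx_i,C/s^2,s^2\gamma,\bw/s,\bal/s^2)$ preserves residuals,
P-stationarity, global optimality, $\theta$ and $c$. We may therefore normalize $d=1$ and $C=c$
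whenever convenient.

\subsection{Separable subsets}

For $S\subseteq\N_m$, let $\Delta(S)$ be the set of $\bbe\ge\bz$ supported in $S$ with
$\sum_{y_i=1}\beta_i=\sum_{y_i=-1}\beta_i=1$. If $S$ contains both labels, then
\[
\delta(S):=\min\{\|A^\top\bbe\|:\bbe\in\Delta(S)\}
\]
is the distance between the convex hulls of its two classes.

\begin{definition}[Separable subsets and general position]
A set $S\subseteq\N_m$ is \emph{separable} if it contains both labels and $\delta(S)>0$. We put
$d:=\min\{\delta(S):S\text{ separable}\}$. The data are in \emph{general position} if any $n+1$ or
fewer of the $\bx_i$ are affinely independent.
\end{definition}

Since $\delta$ does not increase when $S$ grows, $d$ is attained at a separable set that is maximal
under inclusion. We use the standard fact \cite{BB} that, for separable $S$,
\begin{equation}\label{hard}
\min\{\|\bw\|: u_i\le0\text{ for all }i\in S\}=2/\delta(S).
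\end{equation}
Consider the hinge loss problem on $S$,
\begin{equation}\label{hinge}
V(S):=\min_{\bw,b}\ \frac12\|\bw\|^2+C\sum_{i\in S}(u_i)_+ .
\end{equation}
Each of its minimizers has a multiplier $\bal\in[0,C]^m$ that is supported in $S$ and satisfies
\eqref{lin}. For $i\in S$ we have $\alpha_i=0$ if $u_i<0$ and $\alpha_i=C$ if $u_i>0$.

The next proposition quantifies the known fact that \eqref{hinge} becomes the hard margin SVM for
large $C$ (see, e.g., \cite{CM}).

\begin{proposition}[Hinge loss on a separable set]\label{p:hinge}
Let $S$ be separable, let $(\bw;b)$ solve \eqref{hinge} with multiplier $\bal$, and put
$\sigma:=\sum_{i\in S}(u_i)_+$. Then
\begin{enumerate}
\item[(i)] $\bw\ne\bz$, and $\alpha_i\le2/d^2$ for all $i$;
\item[(ii)] $\sigma\le(2-c)_+$ if $c\ge1$;
\item[(iii)] $V(S)\le2/d^2$, and $V(S)\ge C$ if $\sigma>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\Lambda=0$, then $\bw=\bz$ and $u_i\le0$ on $S$. This gives both $b\ge1$ and $b\le-1$, which is
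impossible. So $\Lambda>0$ and $\bal/\Lambda\in\Delta(S)$, whence $\|\bw\|\ge\Lambda d>0$. By
\eqref{lin},
\[
\|\bw\|^2=\sum_i\alpha_i(1-u_i)=2\Lambda-C\sigma,
\qquad\text{so}\qquad 0\le C\sigma\le2\Lambda-\Lambda^2d^2 .
\]
Thus $\alpha_i\le\Lambda\le2/d^2$, which proves (i). If $\sigma>0$, some $\alpha_i$ equals $C$, so
$\Lambda\ge C$. For $c\ge1$ the function $2\Lambda-\Lambda^2d^2$ is decreasing on $[C,\infty)$, and
we get $\sigma\le2-c$. This proves (ii). Finally, $V(S)\le2/d^2$ by \eqref{hard}, and
$V(S)=\Lambda+C\sigma/2\ge C$ if $\sigma>0$.
\end{proof}

We now bound the residual of a sample that cannot be added to $S$. Part (ii) is an exchange
step. In general position, such a sample lies beyond the opposite support hyperplane by at least
the width of some other separable set.

\begin{proposition}[Depth of an excluded sample]\label{p:depth}
Let $S$ be separable, and suppose that $S\cup\{j\}$ is not.
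\begin{enumerate}
\item[(i)] If $\tau>0$ and a classifier has $u_i\le1-\tau$ on $S$, then $u_j\ge1+\tau$.
\item[(ii)] If the data are in general position and a classifier has $u_i\le0$ on $S$, then there
is a separable set $T\subseteq S\cup\{j\}$ with
\begin{equation}\label{exch}
u_j\ \ge\ 2+\delta(T)\|\bw\|\ \ge\ 2+\frac{2\delta(T)}{\delta(S)} .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By symmetry let $y_j=1$. If $u_j<1+\tau$, then $h>-\tau$ on the positive samples of
$S\cup\{j\}$ and $h\le-\tau$ on the negative ones. Then $S\cup\{j\}$ is separable, a contradiction.

(ii) We have $\bw\ne\bz$ by \eqref{hard}. Consider the linear program
\begin{equation}\label{lp}
\min\ \langle\bw,A^\top\bbe\rangle\quad\text{s.t.}\quad
\bbe\in\Delta(S\cup\{j\}),\quad A^\top\bbe\in\R\bw .
\end{equation}
Since $S\cup\{j\}$ is not separable, some feasible point has $A^\top\bbe=\bz$. So the optimal value
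is nonpositive. The feasible set is a polytope defined by nonnegativity and $2+(n-1)$ equations.
Hence an optimal vertex $\bbe$ has a support $T$ with at most $n+1$ elements. This set contains both
labels and its points are affinely independent, so it is separable. As $A^\top\bbe$ is a
nonpositive multiple of $\bw$ and $\langle\by,\bbe\rangle=0$,
\[
\delta(T)\|\bw\|\le\|A^\top\bbe\|\,\|\bw\|=-\langle\bw,A^\top\bbe\rangle
=\sum_i\beta_iu_i-2\le u_j-2 .
\]
The last step uses $u_i\le0$ on $S$, $\beta_j\le1$, and $u_j>0$ from (i). The second inequality in
\eqref{exch} follows from \eqref{hard}.
\end{proof}

\section{Existence of nontrivial P-stationary points}

In this section we establish the last two rows of Table \ref{tab}. Define
\[
\varphi(c):=\begin{cases}
0,&0<c\le1,\\
2(c-1),&1\le c\le2,\\
c^2/2,&2\le c\le4,\\
8,&c\ge4.
\end{cases}
\]
To pass the level $2$, we train on the separable subset with the \emph{smallest} margin. This
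extremal choice is in the spirit of Kelly's proof of the Sylvester--Gallai theorem \cite{Co}.

\begin{theorem}[Existence]\label{t:exist}
\leavevmode
\begin{enumerate}
\item[(i)] Let $0<\theta\le\min\{\varphi(c),2\}$. For every maximal separable set $S$, each
solution of \eqref{hinge} is a nontrivial P-stationary point at level $\theta$. It classifies
exactly the samples in $S$ correctly.
\item[(ii)] If the data are in general position, a nontrivial P-stationary point exists at every
level $0<\theta\le\varphi(c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The hypothesis implies $c>1$ and $\tau:=\min\{c-1,1\}\ge\theta/2$. Proposition \ref{p:hinge}
gives $\bw\ne\bz$ and $u_i\le1-\tau$ on $S$. For $j\notin S$ we have $\alpha_j=0$, and
Proposition \ref{p:depth}(i) gives $u_j\ge1+\tau$. So \eqref{lin} and \eqref{small} hold.

(ii) By (i) we may assume $\theta>2$. Then $2<\rho\le\min\{c,4\}$. Take a maximal separable set $S$
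with $\delta(S)=d$ and solve \eqref{hinge}. Proposition \ref{p:hinge} gives $\bw\ne\bz$, $u_i\le0$
on $S$, and $\alpha_i\le2/d^2=2C/c\le2C/\rho$. Every separable $T$ has $\delta(T)\ge\delta(S)$, so
\eqref{exch} gives $u_j\ge4\ge\rho$ for all $j\notin S$. Thus \eqref{lin} and \eqref{large} hold.
\end{proof}

Three families of examples show that neither bound can be raised for any value of $c$.

\begin{theorem}[Nonexistence]\label{t:non}
In each of the following cases there are data with no nontrivial P-stationary point at level
$\theta$.
\begin{enumerate}
\item[(i)] $0<c\le4$ and $\theta>\varphi(c)$. The data are $n+2$ points in general position in
$\R^n$ with $Cd^2=c$, for any given $n\ge1$.
\item[(ii)] $\theta>2(\lceil n/2\rceil+1)^2$, which means $\theta>8$ for $n=1,2$. The data are
$n+2$ points in general position in $\R^n$, and they work for every $C>0$.
\item[(iii)] $\theta>2$. The data are nine distinct points in $\R^2$, and they work for every
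$C>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take a negative sample at $\bz$ and a positive sample at the unit vector $\be_1$. Add $n$ further positive
samples within distance $\eta$ of $\be_1$, with first coordinate larger than $1$, so that the data
are in general position. Then $d=1$, and we put $C=c$.

Suppose that nontrivial P-stationary points exist along a sequence $\eta\to0$. The negative sample
and some positive sample are support vectors, so their residuals lie in $J:=[0,(1-\theta/2)_+]$. In
particular $b$ is bounded, and so are $\bal\in[0,C]^m$ and $\bw$. Pass to a convergent subsequence.
The conditions of Proposition \ref{p:comp} hold in the limit. There, all positive samples have one
residual $u^+\in J$, and the negative sample has a residual $u^-\in J$ and multiplier
$\Lambda\le C$. Moreover $\bw=\Lambda\be_1$, so $u^++u^-=2-\Lambda$.

If $u^+>0$, all $n+1\ge2$ positive samples have multiplier $C$, contradicting $\Lambda\le C$. So
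$u^+=0$ and $u^-=2-\Lambda$. If $u^->0$, then $\Lambda=c<2$ and $2-c\le1-\theta/2$, that is,
$\theta\le2(c-1)\le\varphi(c)$. If $u^-=0$, then $2=\Lambda\le c$ and $\theta>\varphi(c)\ge2$. Now
\eqref{large} gives $2\le2c/\rho$, that is, $\theta\le c^2/2=\varphi(c)$. Both cases contradict the
hypothesis. Hence every sufficiently small $\eta$ gives an example.

(ii) Put $p:=\lceil n/2\rceil+1$ and $q:=\lfloor n/2\rfloor+1$. The $p$ positive and $q$ negative
samples are the vertices of two regular simplices centered at $\bz$, in the two factors of
$\R^n=\R^{p-1}\times\R^{q-1}$. We scale them so that their Gram matrices are
$I-\frac1p\mathbf 1\mathbf 1^\top$ and $I-\frac1q\mathbf 1\mathbf 1^\top$. The affine dependence among these points is
unique up to scaling and has no zero coefficient, so they are in general position. For $n=2$ they
are the XOR data.

Consider a nontrivial P-stationary point at a level $\theta\ge2$. By \eqref{lin}, the residuals are
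$u_i=a^+-\alpha_i$ on the positive class and $u_i=a^--\alpha_i$ on the negative class, where
\[
a^+:=1+\Lambda/p-b,\qquad a^-:=1+\Lambda/q+b .
\]
Support vectors have residual $0$ and occur in both classes. So $a^\pm>0$, each support vector has
multiplier $a^\pm$, and each other sample has residual $a^\pm$. If there are $s$ positive and $t$
negative support vectors, then $\Lambda=sa^+=ta^-$. Adding the definitions of $a^+$ and $a^-$ gives
\[
a^+(1-s/p)+a^-(1-t/q)=2 .
\]
Hence $s<p$ and $a^+\le2p$, or $t<q$ and $a^-\le2q\le2p$. In either case some residual lies in
$(0,2p]$. By \eqref{large}, $\rho\le2p$, that is, $\theta\le2p^2$.

(iii) Choose $t\in(0,1)$ with $2/(1-t)<\rho$. The positive samples are the four corners of
$[0,1]^2$, and the negative samples are
\[
(t,0),\quad(1,t),\quad(1-t,1),\quad(0,1-t),\quad(\tfrac12,\tfrac12).
\]
Suppose that a nontrivial P-stationary point exists. By \eqref{large}, no residual lies in
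$(0,\rho)$. The data are invariant under a quarter turn of the square, so we may assume that $(0,0)$
is a support vector. Then $b=1$.

The segment between any two corners contains a negative sample. If a second corner were a support
vector, that sample would have $h=1$ and residual $2$, which is excluded. So $(0,0)$ is the only
positive support vector, and \eqref{lin} gives $w_1,w_2\le0$. Thus $h\le1$ on the square. All
negative samples then have residual at most $2$, and hence at most $0$. In particular
\[
w_1\le-2/t,\qquad w_2\le-2/(1-t).
\]
It follows that $h<-1$ at $(1,t)$, $(1-t,1)$ and $(\frac12,\frac12)$, so these are not support
vectors. Since $w_2\neq0$, \eqref{lin} forces $(0,1-t)$ to be a support vector, and so
$w_2=-2/(1-t)$. But then the corner $(0,1)$ has residual $2/(1-t)\in(0,\rho)$, a contradiction.
\end{proof}

\begin{remark}
For $\theta\ge2$, the ramp loss and the $0/1$ loss have the same proximal operator. So parts (ii) and
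(iii) apply to the P-stationary points of \cite{WSZZX} as well. By \cite[Theorem 4.1]{WSZZX}, a limit
point of the ADMM in that paper is P-stationary with $\gamma$ equal to the reciprocal of the augmented
Lagrangian parameter. On the XOR data, it is therefore a constant classifier whenever that parameter
is below $C/8$.
\end{remark}

\section{Training errors and global minimizers}

In this section we ask whether a \emph{good} classifier is P-stationary. Sample $i$ counts as an
error if $u_i\ge1$. For $0<\theta\le\min\{\varphi(c),2\}$, some P-stationary point has the fewest errors
among all affine classifiers. It is either a constant classifier or the point given by
Theorem \ref{t:exist}(i) for a largest separable set. Above the level $2$, a single outlier can
destroy this property, even in general position.

\begin{theorem}[Loss of accuracy above level $2$]\label{t:acc}
Let $\theta>2$, $n\ge1$ and $K\ge1$. There are $m=(n+1)K+1$ samples in general position in $\R^n$
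such that some classifier makes one error, while for every $C>0$ every P-stationary point at level
$\theta$ makes at least $K$ errors.
\end{theorem}

\begin{proof}
Let $\bv_0:=\be_n$. Let $\bv_1,\dots,\bv_n$ be affinely independent points of $\be_n^\perp$ with
centroid $\bz$. Choose $\varepsilon>0$ with $2+2\varepsilon<\rho$. Take a positive sample
$\bx_j:=-\varepsilon\be_n$, a cluster of $K$ positive samples within distance $\eta$ of $\bv_0$, and
a cluster of $K$ negative samples within distance $\eta$ of each of $\bv_1,\dots,\bv_n$, all in
general position.

The open segment from $\bv_0$ to $\bx_j$ crosses the relative interior of the simplex with vertices
$\bv_1,\dots,\bv_n$ transversally. So for small $\eta$, no separable set contains $j$ together with a
sample from every cluster. We also take $\eta<1/2$ so small that
$2(1+\varepsilon+\eta)/(1-2\eta)<\rho$. The classifier
\[
h_0(\bx):=\frac{2\langle\be_n,\bx\rangle-1}{1-2\eta}
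\]
has nonpositive residuals at all samples except $j$, and so it makes one error.

Suppose that a P-stationary point makes fewer than $K$ errors. By \eqref{large}, every sample outside
$I=\{i:u_i\le0\}$ is an error, so $I$ meets every cluster. Hence $j\notin I$, and $h_0$ is feasible
for the hard margin problem on $I$. This gives $\|\bw\|\le2/(1-2\eta)$. Some sample near $\bv_0$
has $h\ge1$, and its distance from $\bx_j$ is at most $1+\varepsilon+\eta$. Therefore
\[
0<u_j\le(1+\varepsilon+\eta)\|\bw\|<\rho,
\]
which contradicts \eqref{large}.
\end{proof}

We turn to the first row of Table \ref{tab}. Define
\[
\psi(c):=\begin{cases}
0,&0<c\le1,\\
2-2\sqrt{c(2-c)},&1\le c\le2,\\
2,&c\ge2.
\end{cases}
\]
Since $\ell_r(t)=\min\{t_+,1\}$, we have
\begin{equation}\label{minS}
f_r(\bw;b)=\min_{S\subseteq\N_m}\Big\{\frac12\|\bw\|^2+C\sum_{i\in S}(u_i)_++C(m-|S|)\Big\},
\end{equation}
and the minimum is attained at $S=\{i:u_i<1\}$. Each function in braces attains its infimum, so
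global minimizers of $f_r$ exist.

\begin{theorem}[First-order necessary condition]\label{t:glob}
Every global minimizer of \eqref{svm} is P-stationary at every level $0<\theta\le\psi(c)$.
\end{theorem}

\begin{proof}
We may assume $d=1$ and $C=c>1$. Put $\kappa:=\sqrt{c(2-c)_+}\in[0,1)$. Then $\psi(c)=2-2\kappa$ and
$(2-c)_+\le\kappa$. Let $(\bw;b)$ be a global minimizer. If $\bw=\bz$, optimality of $b$ gives
$|b|\ge1$. Each residual is then at most $0$ or at least $2$, and $\bal=\bz$ satisfies
\eqref{small}.

Let $\bw\ne\bz$ and $S:=\{i:u_i<1\}$. This set contains both labels, since otherwise a constant
classifier would have a smaller objective value. So $S$ is separable. By \eqref{minS}, $(\bw;b)$
solves \eqref{hinge}, and
\begin{equation}\label{gain}
V(S\cup\{j\})\ge V(S)+c\qquad\text{for all }j\notin S .
\end{equation}
Proposition \ref{p:hinge}(ii) gives $u_i\le(2-c)_+\le\kappa$ on $S$. In view of \eqref{small}, it
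remains to show that $u_j\ge2-\kappa$ for $j\notin S$. If $S\cup\{j\}$ is not separable, this follows
from Proposition \ref{p:depth}(i) with $\tau=1-\kappa$.

Let $S\cup\{j\}$ be separable. Then Proposition \ref{p:hinge}(iii) and \eqref{gain} give
$0<V(S)\le2-c<c$. Hence $c<2$ and $\kappa>0$. By Proposition \ref{p:hinge}(iii) again, $u_i\le0$ on
$S$, so $V(S)=a^2/2$ with $a:=\|\bw\|$.

Suppose that $u_j<2-\kappa$, and let $y_j=1$ by symmetry. The classifier $(2/\kappa)(h+1)-1$ has
nonpositive residuals on $S\cup\{j\}$. Together with \eqref{hard}, this gives a classifier $g$ with
nonpositive residuals on $S\cup\{j\}$ and weight norm at most $R:=\min\{2,2a/\kappa\}$. Put
\[
t:=\frac{c-\kappa}{2-\kappa}\in(0,1),\qquad r:=(1-t)a+tR .
\]
The classifier $(1-t)h+tg$ has weight norm at most $r$ and no loss on $S$. Its hinge loss at $j$ is
less than $(1-t)(2-\kappa)=2-c$.

We claim that $r^2-a^2\le c^2-\kappa^2$. Note that $(1-t)\kappa+2t=c$. If $a\le\kappa$, then
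$r=ac/\kappa$, and the claim follows. If $a=\kappa+x$ with $x>0$, then $r=c+(1-t)x$ and
\[
r^2-a^2=c^2-\kappa^2+2x\big(c(1-t)-\kappa\big)-x^2\big(1-(1-t)^2\big).
\]
Here $c(1-t)=\kappa^2/(2-\kappa)\le\kappa$, so the claim holds again. Consequently
\[
V(S\cup\{j\})-V(S)<\frac{c^2-\kappa^2}{2}+c(2-c)=c,
\]
which contradicts \eqref{gain}.
\end{proof}

\begin{theorem}[Sharpness of the necessary condition]\label{t:globsharp}
Let $c>0$, $\theta>\psi(c)$ and $n\ge1$. There are data in general position in $\R^n$ with
$Cd^2=c$ for which no global minimizer of \eqref{svm} is P-stationary at level $\theta$.
\end{theorem}

\begin{proof}
First let $c\ge2$. Take the data of Theorem \ref{t:acc} with $K=3$, and put $C=c/d^2$. All samples
but one form a separable set, so $\min f_r\le2/d^2+C\le2C$. Every P-stationary point at level
$\theta$ has $f_r\ge3C$.

Now let $c<2$. We may assume $\theta<2$. If $c\le1$, put $a:=1$. Otherwise choose $a$ with
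$1-\theta/2<a<\sqrt{c(2-c)}$. Put $C=c$ and choose an integer $K$ with $c(K-1)\ge1$. We first study
the data consisting of $K$ negative samples at $\bz$, one positive sample $\bx_j=\be_1$, and $K$
positive samples at $(2/a)\be_1$. We claim that $(a\be_1;-1)$, which has objective value $a^2/2+c$,
is the unique global minimizer.

A global minimizer has $\bw=w\be_1$ for a scalar $w$. The residuals $u^-$ and $u^+$ of the two
clusters are below $1$, because $Kc>a^2/2+c$. They satisfy $u^-+u^+=2-2w/a$ and $u_j=2-w-u^-$. Since
$\ell_r(u_j)\ge\ell_r(2-w)-(u^-)_+$ and $c(K-1)\ge1$,
\[
f_r\ \ge\ \frac{w^2}{2}+c\,\ell_r(2-w)+(u^-)_++(u^+)_+ .
\]
For $w>1$, the right side is at least $w^2/2+c(2-w)_+$. This exceeds $1/2+c$ if $c\le1$, and it is
at least $c+c(2-c)/2$ if $1<c<2$. In both cases it exceeds $a^2/2+c$. For $w\le1$, the right side is
at least $w^2/2+c+(2-2w/a)_+$, which is minimized only at $w=a$. The value $a^2/2+c$ then requires
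$u^-=u^+=0$. This proves the claim. At the minimizer,
\[
u_j=2-a\in(1-\theta/2,\,1+\theta/2).
\]

Keep $\bx_j$ and one negative sample fixed. Move the other samples by at most $\eta$ into general
position, keeping the first coordinates of the negative samples nonpositive. Then $d=1$ for small
$\eta$. The optimal value stays below $Kc$. So at a global minimizer $\bw$ is bounded and each
cluster contains a sample with residual below $1$, which bounds $b$. As $\eta\to0$, every limit
of global minimizers is a global minimizer for the unperturbed data, and so it equals $(a\be_1;-1)$. For
small $\eta$, all global minimizers therefore have $u_j\in(1-\theta/2,1+\theta/2)$, which
\eqref{small} excludes.
\end{proof}

\begin{remark}[A counterexample to {\cite[Theorem 1]{WSX}}]
Take the unperturbed data above with $n=1$, $C=a=1$ and $K=2$. The negative samples are $0,0$ and the
positive samples are $1,2,2$, so $B$ has full column rank. The unique global minimizer is
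$(w;b)=(1;-1)$, and the sample at $1$ has residual exactly $1$. By Proposition \ref{p:comp}, this
point is not P-stationary for any $\gamma>0$. The sufficient condition \cite[Theorem 2]{WSX} is not
affected.
\end{remark}

\section{Computing P-stationary points}

In this section we show that the level $2$, at which the formula for the proximal operator changes,
is also a threshold for computation. The data, $C$ and $\theta$ are rational and given in binary. We
use the fact that convex quadratic programs with rational data can be solved exactly in polynomial
time \cite{KTK}. In particular, each $\delta(S)^2$ is a rational number of polynomial length. So
$2^{-L}\le\delta(S)\le2^L$ for all separable $S$, where $L$ is a fixed polynomial in the length of
the data.

\begin{theorem}[Complexity]\label{t:comp}
\leavevmode
\begin{enumerate}
\item[(i)] If $0<\theta\le\min\{\varphi(c),2\}$, a nontrivial P-stationary point at level $\theta$
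can be computed in polynomial time.
\item[(ii)] The same holds for each fixed $\theta\in(2,8)$, if the data are in general position and
$c\ge\sqrt{2\theta}$.
\item[(iii)] For each fixed $\theta>2$, it is NP-hard to decide whether a nontrivial P-stationary
point at level $\theta$ exists, when a point may occur in the data with both labels. This remains
true if $c$ is required to exceed any fixed constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Start from two distinct points with opposite labels. Scan the samples once, and add each one that
keeps the set separable. Each test is a linear program, and the result is a maximal separable set.
Now solve \eqref{hinge} and apply Theorem \ref{t:exist}(i).

(ii) Here $2<\rho<4$ and $c\ge\rho$. Find a maximal separable set $S$ as in (i), and solve
\eqref{hinge}. Proposition \ref{p:hinge} gives $u_i\le0$ on $S$ and $\alpha_i\le2C/\rho$. If
$u_j\ge\rho$ for all $j\notin S$, then \eqref{large} holds and we stop. Otherwise take $j\notin S$
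with $u_j<\rho$, and compute an optimal vertex of \eqref{lp}. By \eqref{exch}, its support $T$
satisfies $\delta(T)<(\rho/2-1)\delta(S)$. Extend $T$ to a maximal separable set and repeat. Each
round multiplies $\delta(S)$ by less than the fixed constant $\rho/2-1<1$, so there are $O(L)$
rounds. The value of $d$ is never needed.

(iii) We reduce from 3-SAT with variables $v=1,\dots,N$. Put $k:=\lceil\rho/2\rceil$. Since
$\rho>2$, we have $2\le k<\rho\le2k$. We work in $\R^{1+kN}$, with standard basis $\be_0$ and
$\be_{v,a}$, $1\le a\le k$. Define
\[
\bs_{v,a}:=k\be_{v,a}-\sum_{a'=1}^k\be_{v,a'},\qquad
\bl_v:=\bs_{v,1}-\be_0,\qquad \bl_{\neg v}:=-k\be_0-\bl_v .
\]
The origin is a positive sample, and $\be_0$ and all $\bs_{v,a}$ are negative samples. For each
clause, the sum of the vectors $\bl$ of its literals is included twice, once with each label. Take any
$C\ge2k(N+1)$. Since $d\ge2^{-L}$, we can choose $C$ of polynomial length so that $c$ exceeds a given
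constant.

Suppose that a nontrivial P-stationary point exists. No residual lies in $(0,\rho)$, and in
particular none equals $2$. The residuals of the two copies of a clause point sum to $2$, so neither
copy is a support vector. Hence the origin is the only positive support vector, $b=1$, and
\[
\bw=-\alpha_0\be_0-\sum_{v,a}\alpha_{v,a}\bs_{v,a}.
\]
The residual of $\be_0$ is $2-\alpha_0$. So $\alpha_0\ne0$, the residual is $0$, and $\alpha_0=2$. With
$\Lambda_v:=\sum_a\alpha_{v,a}$, the residual of $\bs_{v,a}$ is
\begin{equation}\label{block}
u_{v,a}=2+\langle\bw,\bs_{v,a}\rangle=2+k\Lambda_v-k^2\alpha_{v,a}.
\end{equation}
For fixed $v$, these residuals sum to $2k$, and each equals $0$ or $2+k\Lambda_v$. If two or more were
nonzero, they would lie in $(0,k]\subset(0,\rho)$. So exactly one equals $2k$ and the others vanish.

Declare $v$ true if $u_{v,1}=2k$, and false otherwise. We have $\langle\bw,\bl_v\rangle=u_{v,1}$ and
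$\langle\bw,\bl_{\neg v}\rangle=2k-u_{v,1}$. If a clause has $\nu$ true literals, its negative copy
therefore has residual $2+2k\nu$, and its positive copy has residual $-2k\nu$. The residual $2$ is
excluded, so every clause is satisfied.

Conversely, take a satisfying assignment. Put $\chi(v):=1$ if $v$ is true and $\chi(v):=2$
otherwise. Set $\alpha_0=2$ and $\alpha_{v,a}=2/k$ for $a\ne\chi(v)$. Give the origin the sum of these
multipliers, and give all other samples the multiplier $0$. Let $\bw=A^\top\bal$ and $b=1$. The
origin and $\be_0$ have residual $0$. By \eqref{block}, $u_{v,a}=0$ for $a\ne\chi(v)$ and
$u_{v,\chi(v)}=2k\ge\rho$. Each clause has $\nu\ge1$, so its two copies have residuals $2+2k\nu\ge\rho$
and $-2k\nu<0$. All multipliers are at most $2N+2\le2C/\rho$. Thus \eqref{lin} and \eqref{large}
hold, and $\bw\ne\bz$.
\end{proof}

\section{Conclusions}

We have determined how strong the P-stationarity condition for $L_r$-SVM can be made, in terms of
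$Cd^2$ and uniformly in the dimension and the sample size. For $Cd^2\ge4$ there are two thresholds.
Up to $\gamma C=2$, all global minimizers are P-stationary and a nontrivial P-stationary point is easy
to compute. Between $2$ and $8$, nontrivial points still exist for data in general position, but they
may all be inaccurate. Beyond $8$, only constant classifiers may remain.

The last threshold is shown to be attained only for $n=1,2$. For a fixed dimension $n\ge3$ and large $Cd^2$, our results place
the best constant in general position between $8$ and $2(\lceil n/2\rceil+1)^2$. We do not know
whether it is bounded in $n$.

\begin{thebibliography}{99}

\bibitem{BB} Bennett, K.P., Bredensteiner, E.J.: Duality and geometry in SVM classifiers. In:
Proceedings of the 17th International Conference on Machine Learning, pp. 57--64 (2000)

\bibitem{Br} Brooks, J.P.: Support vector machines with the ramp loss and the hard margin loss.
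Oper. Res. 59(2), 467--479 (2011)

\bibitem{CM} Carmichael, I., Marron, J.S.: Geometric insights into support vector machine behavior
using the KKT conditions. arXiv:1704.00767 (2017)

\bibitem{CSWB} Collobert, R., Sinz, F., Weston, J., Bottou, L.: Trading convexity for scalability.
In: Proceedings of the 23rd International Conference on Machine Learning, pp. 201--208 (2006)

\bibitem{CV} Cortes, C., Vapnik, V.: Support-vector networks. Mach. Learn. 20(3), 273--297 (1995)

\bibitem{Co} Coxeter, H.S.M.: A problem of collinear points. Amer. Math. Monthly 55, 26--28 (1948)

\bibitem{KTK} Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex
quadratic programming. USSR Comput. Math. Math. Phys. 20(5), 223--228 (1980)

\bibitem{LS} Li, G., Song, W.: Newton method for soft quadratic surface support vector machine with
0-1 loss function. arXiv:2605.09361 (2026)

\bibitem{LYL} Lin, R., Yao, Y., Liu, Y.: Kernel support vector machine classifiers with the
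$\ell_0$-norm hinge loss. arXiv:2306.13991 (2023)

\bibitem{STZW} Shen, X., Tseng, G.C., Zhang, X., Wong, W.H.: On $\psi$-learning. J. Am. Stat.
Assoc. 98, 724--734 (2003)

\bibitem{TS} Tian, L., So, A.M.-C.: Computing d-stationary points of $\rho$-margin loss SVM. In:
Proceedings of the 25th International Conference on Artificial Intelligence and Statistics, PMLR 151,
pp. 3772--3793 (2022)

\bibitem{WSX} Wang, H., Shao, Y., Xiu, N.: Proximal operator and optimality conditions for ramp loss
SVM. arXiv:2011.09059 (2020). Statement numbers refer to this version.

\bibitem{WSZZX} Wang, H., Shao, Y., Zhou, S., Zhang, C., Xiu, N.: Support vector machine classifier
via $L_{0/1}$ soft-margin loss. arXiv:1912.07418 (2019)

\bibitem{WL} Wu, Y., Liu, Y.: Robust truncated hinge loss support vector machines. J. Am. Stat.
Assoc. 102, 974--983 (2007)

\bibitem{ZXQ} Zhang, P., Xiu, N., Qi, H.: Local duality for sparse support vector machines.
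arXiv:2601.20170 (2026)

\end{thebibliography}

\end{document}
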